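\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\OPT{\mathrm{OPT}}
\def\dd{\,\mathsf{d}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1:}\ }{\hfill$\square$\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{tdef}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Real-time Bidding Policies for Contracts Signed Over Time\\ in Second Price Auctions with Elastic Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinnear, Mazumdar and Marbach proved that a finite convex program gives the cheapest way to fulfill a known set of impression contracts with deadlines, overlapping targeting and time-varying supply. We extend this to contracts that are signed over time without notice. We work in the same fluid model, and assume that the supply curves have price elasticity at least $1/(\alpha-1)$ for some $\alpha>1$. For every $\alpha$ and every number $K$ of signing dates, we find the exact competitive ratio $\rho_K(\alpha)$ of re-solving the program at each date. It equals $1$ for $K=1$ and increases to $\alpha^\alpha$. We then give a policy, based on maximum flows in price layers, whose ratio for any number of dates is $((1+o(1))\alpha/\ln\alpha)^\alpha$ as $\alpha\to\infty$. A lower bound of the same form holds for all randomized policies.
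\end{abstract}

\paragraph{Keywords} Computational Advertising; Real-time Bidding; Second Price Auction; Receding Horizon; Competitive Analysis; Speed Scaling

\section{Introduction}
Much of display advertising is sold one impression at a time, in auctions held while a web page loads. Advertisers usually delegate the bidding to a demand side platform (DSP). A typical contract binds the DSP to deliver a given number of impressions, drawn from a given audience, before a deadline. Audiences overlap and market conditions change through the day. To keep its costs down, the DSP must therefore decide jointly when to buy, what to buy, and for whom.

Kinnear, Mazumdar and Marbach \cite[Theorem~6.1]{KMM} solved this problem when all contracts are known at time zero: the continuous time problem reduces to a finite convex program, and the optimal bids are piecewise constant. They also suggest handling later contracts through a receding horizon, that is, by solving the program again. Their theorem does not cover that case, since supply that has been passed over cannot be bought when new business appears.

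This paper determines what becomes of the optimality guarantee when contracts keep arriving, and how far other policies can improve on it.

\subsection{Literature Review}
The single period problem with overlapping targeting is due to Tillberg, Marbach and Mazumdar \cite{TMM}. Deadlines and time-varying supply were added in \cite{KMM}. The convex formulation was developed further in \cite{KMM24,Kthesis}, including extensions to first price auctions. We know of no competitive analysis for arriving contracts in this line of work.

The closest results come from energy-efficient scheduling. With one item type and the supply curve $x^{1/(\alpha-1)}$, our problem is the speed scaling problem of Yao, Demers and Shenker \cite{YDS}, and the receding horizon is their algorithm Optimal Available. Bansal, Kimbrel and Pruhs \cite{BKP} showed that its competitive ratio is exactly $\alpha^\alpha$, and gave another algorithm with ratio $O(e^\alpha)$ for large $\alpha$. The bound $\alpha^\alpha$ for re-solving extends to identical parallel processors \cite{AAG} and to jobs with speed limits \cite{WGAHH}. Running faster than the current plan requires is the idea behind the algorithm qOA \cite{BCPK}.

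For overlapping targeting and time-varying supply, the best bound we know is that of Gupta, Krishnaswamy and Pruhs \cite{GKP}. Their greedy algorithm for online generalized assignment is $\alpha^\alpha$-competitive, and it applies here when every supply curve is a multiple of $x^{1/(\alpha-1)}$. For related work on online load balancing see \cite{ANR,AAGKKV} and, more recently, \cite{BDK,KMPS}. Assignments in that setting are final, so its lower bounds do not apply to a DSP, which can revise any purchase it has not yet made. Competitive ratios that depend on the number of batches were studied for bipartite allocation by Feng and Niazadeh \cite{FN}.

\subsection{Contributions}
As in \cite{KMM}, supply curves are known and purchases are represented by their expected rates. We assume that every curve has price elasticity at least $\beta=1/(\alpha-1)$. Subject to this, the curves may vary arbitrarily with item type and time.

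First, Theorem~\ref{thm:rh} gives the exact competitive ratio $\rho_K(\alpha)$ of the receding horizon when contracts are signed on at most $K$ dates. The ratio is determined by a scalar recursion and satisfies
\[
\rho_1=1,\qquad \rho_2=(1+\alpha^{-\beta})^{\alpha-1},\qquad \rho_K<\alpha^\alpha,\qquad \lim_{K\to\infty}\rho_K=\alpha^\alpha .
\]
The case $K=1$ is the optimality statement of \cite{KMM} for these curves. The ratio does not depend on the numbers of contracts, item types or deadlines.

Second, Theorems~\ref{thm:layer} and~\ref{thm:lower} show that, with no limit on $K$, the best ratio attainable by any policy is
\[
\Bigl((1+o(1))\frac{\alpha}{\ln\alpha}\Bigr)^{\alpha}\qquad(\alpha\to\infty).
\]
The upper bound comes from an explicit deterministic policy. It improves on the receding horizon, and on the guarantee of \cite{GKP}, by a factor $((1+o(1))\ln\alpha)^\alpha$. The lower bound holds for randomized policies, even if each contract targets only two types. In particular, the ratio $O(e^\alpha)$ of speed scaling cannot be achieved in this market.

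No elasticity assumption is needed in \cite{KMM}. Our lower bound shows that without one, no uniform guarantee is possible for arriving contracts. The assumption makes supply unbounded. For bounded curves our upper bounds apply to those runs whose bids stay in a range where the elasticity condition holds (Remark~\ref{rem:bounded}). Finally, for unlimited $K$ we claim an improvement on $\alpha^\alpha$ only when $\alpha\ge100$.

\subsection{Outline}
Sections~\ref{sec:market} and~\ref{sec:contracts} describe the market and the contracts. Section~\ref{sec:prelim} recalls the finite program in dual form. Section~\ref{sec:rh} analyzes the receding horizon, and Section~\ref{sec:layer} presents the layered policy and the lower bound. The longer calculations are in the Appendix.

\section{Market Model and Elastic Supply Curves}\label{sec:market}
Fix $\alpha>1$ and put
\[
\beta=\frac1{\alpha-1},\qquad \nu=1+\beta,\qquad\text{so that}\qquad \frac1\alpha+\frac1\nu=1,\quad \frac\nu\alpha=\beta .
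\]
A supply curve $W(x)$ is the rate at which items are won by bidding $x$. In a second price auction the corresponding rate of spending is
\[
f(x)=\int_0^x u\dd W(u)=xW(x)-G(x),\qquad\text{where}\quad G(x)=\int_0^xW(u)\dd u .
\]

\begin{tdef}[Elastic Curve]
A continuous function $W:\R_+\to\R_+$ is \emph{$\beta$-elastic} if $W(x)/x^\beta$ is positive and nondecreasing on $(0,\infty)$.
\end{tdef}

For differentiable curves this says that $xW'(x)/W(x)\ge\beta$. An elastic curve increases strictly from $0$ to $\infty$. The basic example is $W(x)=\lambda x^\beta$, for which buying at rate $s$ costs $\lambda^{1-\alpha}s^\alpha/\alpha$. We will use three inequalities:
\begin{align}
yW(x)&\le f(x)+G(y) &&(x,y\ge0),\label{eq:young}\\
f(x)-f(x')&\le x\,\bigl(W(x)-W(x')\bigr) &&(0\le x'\le x),\label{eq:price}\\
G(\delta x)&\le \delta^\nu xW(x)/\nu &&(0\le\delta\le1).\label{eq:elastic}
\end{align}
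The first two need only that $W$ is nondecreasing. The third follows by integrating $W(u)\le(u/x)^\beta W(x)$ over $[0,\delta x]$.

There are $M$ item types and a horizon $T$. Let $\Omega=[M]\times[0,T)$, with the product of counting and Lebesgue measure. Each $\omega=(j,t)\in\Omega$ has a supply curve $W_\omega$, with associated functions $f_\omega$ and $G_\omega$.

\begin{assumption}[Elastic Market]\label{ass:elastic}
Every $W_\omega$ is $\beta$-elastic, and $\omega\mapsto W_\omega(x)$ is integrable for every $x$.
\end{assumption}

This assumption is in force throughout. For a function $x:\Omega\to\R_+$ we abbreviate $\int_S W_\omega(x(\omega))\dd\omega$ to $\int_SW(x)$, and likewise for $f$ and $G$. The domain is $\Omega$ when none is shown.

\section{Impression Contracts Signed Over Time}\label{sec:contracts}
An instance has finitely many contracts. Contract $i$ has a signing date $\tau_i\ge0$, a deadline $T_i\in(\tau_i,T]$, a quantity $C_i>0$, and a nonempty set $\A_i\subseteq[M]$ of targeted types. It can be served from $\Omega_i=\A_i\times[\tau_i,T_i)$. A \emph{plan} consists of a bid $x(\omega)\ge0$ and delivery rates $r_i(\omega)\ge0$, where $r_i$ vanishes outside $\Omega_i$. A DSP that knew all contracts in advance would solve
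\begin{equation}\label{eq:P}
\underset{x,r}{\text{minimize}}\ \int f(x)\qquad\text{subject to}\qquad \sum_i r_i(\omega)\le W_\omega(x(\omega)),\qquad \int r_i=C_i. \tag{$P$}
\end{equation}
We denote the optimal value by $\OPT$. When every $\tau_i=0$, this is the problem of \cite{KMM} in its formulation with one bid per type and time.

A \emph{policy} knows the market but learns of contract $i$ only at time $\tau_i$. It must produce a feasible plan on every instance. Its \emph{competitive ratio} on a class of markets and instances is the supremum, over that class, of its expected cost divided by $\OPT$. The expectation is over the policy's own random choices, if any.

\begin{remark}[Bounded Supply]\label{rem:bounded}
Suppose that the curves are continuous and nondecreasing, but that $W(x)/x^\beta$ is positive and nondecreasing only on $(0,\bar x]$. Run the policy on the curves $\widetilde W(x)=x^\beta\sup_{0<u\le x}W(u)/u^\beta$. These are $\beta$-elastic and agree with $W$ on $[0,\bar x]$. Since $\widetilde W\ge W$, the replacement does not increase $\OPT$. Our upper bounds therefore hold for the true curves on every run whose bids do not exceed $\bar x$. For instance, multiples of the curve $1-e^{-\gamma x}$ considered in \cite{KMM} qualify with $\alpha=3$ up to a win probability of $70\%$.
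\end{remark}

\section{Management of Known Contracts: Preliminaries}\label{sec:prelim}
All our lower bounds on $\OPT$ come from weak duality.

\begin{prop}[Dual Bound]\label{prop:dual}
Let $y_i\ge0$, and let $w:\Omega\to\R_+$ be bounded and measurable with $w\ge y_i$ on $\Omega_i$ for every $i$. Then $\sum_iC_iy_i\le\OPT+\int G(w)$.
\end{prop}
\begin{pf}
By \eqref{eq:young}, any feasible plan satisfies $\sum_iC_iy_i=\int\sum_iy_ir_i\le\int wW(x)\le\int f(x)+\int G(w)$.
\end{pf}

Cut $\Omega$ by item type and at all signing dates and deadlines. This gives finitely many \emph{cells}, and each $\Omega_i$ is a union of cells. The dual form of the finite program of \cite{KMM} is
\begin{equation}\label{eq:D}
\underset{p\ge0}{\text{maximize}}\quad\sum_iC_ip_i-\sum_{\text{cells }c}\ \int_cG\Bigl(\max_{i:\,c\subseteq\Omega_i}p_i\Bigr),\tag{$D$}
\end{equation}
where an empty maximum is $0$. The $p_i$ are called \emph{pseudo-bids}. The next statement is essentially the main theorem of \cite{KMM}. We include a proof because our hypotheses differ.

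\begin{prop}[Finite Reduction]\label{prop:finite}
Problem \eqref{eq:D} has a solution $p$. There is an optimal plan for \eqref{eq:P} such that
\begin{equation}\label{eq:kkt}
x(\omega)=\max_{i:\,\omega\in\Omega_i}p_i,\qquad \sum_ir_i(\omega)=W_\omega(x(\omega)),\qquad r_i(\omega)>0\implies x(\omega)=p_i .
\end{equation}
\end{prop}
\begin{pf}
The objective is concave, and it tends to $-\infty$ as $\max_ip_i\to\infty$ because $G$ is superlinear. So a maximizer $p$ exists. If $G$ is extended by zero to negative arguments, $p$ is an unconstrained maximizer. Define $x$ by \eqref{eq:kkt}. The subgradient condition gives, for each targeted cell $c$, a probability vector $(\gamma_{ic})_i$ supported on the contracts that attain the maximum in $c$, such that $C_i=\sum_c\gamma_{ic}\int_cW(x)$. Put $r_i=\gamma_{ic}W(x)$ on $c$. This plan is feasible and satisfies \eqref{eq:kkt}. Its cost is $\int xW(x)-\int G(x)=\sum_iC_ip_i-\int G(x)$, so it is optimal by Proposition~\ref{prop:dual}.
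\end{pf}

\section{Receding Horizon Management of Arriving Contracts}\label{sec:rh}
Let $t_1<\dots<t_K$ be the distinct signing dates. At $t_k$ the \emph{receding horizon policy} applies Proposition~\ref{prop:finite} on $[t_k,T)$ to the undelivered quantities of all contracts signed so far. It follows the resulting plan until the next signing. The policy needs to know neither $K$ nor $\alpha$.

\subsection{The Effect of a Signing}
Let $p_i^k$ be the pseudo-bids computed at $t_k$. Put $x^0=0$. Let $x^k$ be the bid planned at $t_k$ for times $t\ge t_k$, and put $x^k=x^{k-1}$ at earlier times. The bids actually placed are then $x^K$.

The first part of the next proposition is analogous to the monotonicity of Optimal Available used in \cite{AAG}.

\begin{prop}[Monotone Bids]\label{prop:mono}
For each $k$ we have $x^k\ge x^{k-1}$ almost everywhere, and
\begin{equation}\label{eq:charge}
\sum_{i:\,\tau_i=t_k}C_ip_i^k\ \ge\ \int x^k\bigl(W(x^k)-W(x^{k-1})\bigr).
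\end{equation}
\end{prop}
\begin{pf}
Only times $t\ge t_k$ matter, and we restrict all sets to those times. Call a contract \emph{old} if it was signed before $t_k$ and still needs a quantity $R_i>0$. The previous plan and the new plan both deliver exactly $R_i$ to it, and both satisfy \eqref{eq:kkt}.

Fix $z>0$. Let $S=\{x^k\le z<x^{k-1}\}$, and let $I$ be the set of old contracts with $p_i^k\le z<p_i^{k-1}$. If the previous plan serves an old contract $i$ at $\omega\in S$, then $p_i^{k-1}=x^{k-1}(\omega)>z$ and $p_i^k\le x^k(\omega)\le z$, so $i\in I$. If the new plan serves $i\in I$ at $\omega$, then $x^k(\omega)=p_i^k\le z$ and $x^{k-1}(\omega)\ge p_i^{k-1}>z$, so $\omega\in S$. Hence
\[
\int_SW(x^{k-1})\le\sum_{i\in I}R_i\le\int_SW(x^k).
\]
The curves are strictly increasing, so $S$ is null. Letting $z$ range over the rationals proves the first claim.

Now let $U=\{x^k>z\}$. The new plan gives everything bought on $U$ to contracts with $p_i^k>z$. The old contracts among these can be served only from $U$, so by the previous plan they need at most $\int_UW(x^{k-1})$ in total. Therefore
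\[
\sum_{i:\,\tau_i=t_k,\ p_i^k>z}C_i\ \ge\ \int_U\bigl(W(x^k)-W(x^{k-1})\bigr).
\]
Integrating over $z>0$ gives \eqref{eq:charge}.
\end{pf}

\subsection{Discounted Pseudo-bids}
As in \cite{GKP}, we obtain a dual solution by discounting each contract's marginal price at its arrival. One discount factor suffices there. For the exact ratio we need a separate factor for each date.

For $\sigma\in[\alpha^{-\alpha},1)$ put $h(\delta)=\sigma/\alpha+\delta^\nu/\nu$. Note that $h(\delta)<\delta$ for $\delta\in[\sigma,1]$. For $m\in[h(\sigma),1)$ define
\[
\delta(m)=\min\bigl\{1,(\nu m-\beta\sigma)^{1/\nu}\bigr\},\qquad g(m)=\nu\Bigl(1-\frac m{\delta(m)}\Bigr).
\]
Thus $\delta(m)\in[\sigma,1]$ and $h(\delta(m))\le m<\delta(m)$, with $h(\delta(m))=m$ whenever $\delta(m)<1$. Finally, let
\begin{equation}\label{eq:F}
F(m)=\max_{u\ge0}\bigl\{\delta(m)u-(\delta(m)-m)u^\nu\bigr\}=\frac{\delta(m)\,g(m)^{1-\alpha}}{\alpha}.
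\end{equation}
The maximum is attained where $u^\beta=1/g(m)$.

\begin{prop}[Existence of the Discounts]\label{prop:exist}
For each $K\ge2$ there are $\sigma\in(\alpha^{-\alpha},1)$ and numbers
\begin{equation}\label{eq:rec}
1=m_1>m_2>\dots>m_K=h(\sigma)\qquad\text{with}\qquad m_{k-1}=F(m_k)\quad(2\le k\le K).
\end{equation}
Every such solution has $0<g(m_k)<1$ for $k\ge2$.
\end{prop}

Given such a solution, put $\delta_1=1$ and $\delta_k=\delta(m_k)$ for $k\ge2$. Then $1=\delta_1\ge\dots\ge\delta_K=\sigma$ and $h(\delta_k)\le m_k\le\delta_k$ for all $k$.

\begin{prop}[Pointwise Inequality]\label{prop:point}
For every $\beta$-elastic curve and all $0=x_0\le x_1\le\dots\le x_K$,
\[
\sigma f(x_K)+G\bigl(\max_k\delta_kx_k\bigr)\le\sum_{k=1}^K\delta_kx_k\bigl(W(x_k)-W(x_{k-1})\bigr).
\]
\end{prop}

\begin{prop}[Extremal Markets]\label{prop:tight}
For every $\varepsilon>0$ there are an elastic market with one item type, and $K$ contracts with a common deadline, on which the receding horizon costs at least $(1/\sigma-\varepsilon)\OPT$.
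\end{prop}

These three propositions are proved in the Appendix.

\subsection{The Exact Guarantee}
\begin{thm}[Competitive Ratio of the Receding Horizon]\label{thm:rh}
Consider all markets satisfying Assumption~\ref{ass:elastic} and all instances with at most $K$ signing dates. Let $\rho_K(\alpha)$ be the competitive ratio of the receding horizon on this class. Then $\rho_1=1$. For $K\ge2$ the number $\sigma$ of Proposition~\ref{prop:exist} is unique, and
\[
\rho_K(\alpha)=1/\sigma .
\]
In particular, $\rho_2=(1+\alpha^{-\beta})^{\alpha-1}$, every $\rho_K$ is less than $\alpha^\alpha$, and $\rho_K\uparrow\alpha^\alpha$.
\end{thm}
\begin{pf}
The case $K=1$ is Proposition~\ref{prop:finite}. Let $K\ge2$ and take any solution from Proposition~\ref{prop:exist}. If there are fewer than $K$ dates, put $x^k=x^{k-1}$ for the missing indices. Set $y_i=\delta_kp_i^k$ when $\tau_i=t_k$, and set $w=\max_k\delta_kx^k$. Then $w\ge y_i$ on $\Omega_i$. Propositions~\ref{prop:dual}, \ref{prop:mono} and~\ref{prop:point} give
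\[
\OPT\ \ge\ \int\Bigl[\sum_k\delta_kx^k\bigl(W(x^k)-W(x^{k-1})\bigr)-G(w)\Bigr]\ \ge\ \sigma\int f(x^K).
\]
With Proposition~\ref{prop:tight} this shows that $\rho_K=1/\sigma$, and so $\sigma$ is unique.

Since $g(h(\sigma))=1-\sigma^\beta$, the recursion for $K=2$ reads $\sigma(1-\sigma^\beta)^{1-\alpha}=\alpha$. This gives the formula for $\rho_2$.

By its definition $\rho_K$ is nondecreasing in $K$. Suppose that its limit were less than $\alpha^\alpha$. By \eqref{eq:gbound} in the Appendix, all the $g(m_k)$ would be bounded away from $1$, uniformly in $K$. By \eqref{eq:step}, the steps $m_{k-1}-m_k$ would then be bounded away from $0$. This is impossible for large $K$, because the $m_k$ lie in $[0,1]$.
\end{pf}

\begin{example}
Let $\alpha=2$, so that $\rho_2=3/2$. Suppose that in a first period any quantity is available at a price just above $1$, and that in a second period the supply curve is $W(x)=x$. A contract for one unit is signed at the start, and the receding horizon postpones it. A contract for two more units is signed as the second period begins. The policy pays $3^2/2$, whereas with foresight the cost is about $1+2^2/2$.
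\end{example}

\section{Layered Bidding and the Best Possible Guarantee}\label{sec:layer}
The receding horizon buys nothing in anticipation of new business, and it lets new contracts push old ones up to arbitrarily high prices. The policy of this section buys ahead of schedule, in the spirit of \cite{BCPK}, and allows demand to be rearranged only within a band of prices.

\subsection{The Layered Policy}
Fix $B>1$ and put
\[
\kappa=1-B^{-\beta},\qquad\eta=\sqrt{B\kappa},\qquad Q=(1+\eta)^{\alpha-1}.
\]
When the first contract is signed, choose $z_0>0$ so small that $\int z_0W(z_0)$ is at most the optimal cost of that contract alone. Then
\begin{equation}\label{eq:z0}
\int z_0W(z_0)\le\OPT .
\end{equation}
Let $z_n=B^nz_0$ for $n\ge0$, and let $z_{-1}=0$. \emph{Layer} $n$ has capacity
\[
b_n(\omega)=W_\omega(z_n)-W_\omega(z_{n-1})\ \ge\ \kappa W_\omega(z_n).
\]

Each contract $i$ has an \emph{account} in each layer $n$. Its balance $R_{in}$ starts at a value $C_{in}$ fixed at signing, and falls as items are delivered to it. The account is \emph{open} while $R_{in}>0$. For a set $I$ of contracts, let $\Omega_I(t)$ be the part of $\bigcup_{i\in I}\Omega_i$ at times $t$ and later. The policy maintains, at every time $t$,
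\begin{equation}\label{eq:hall}
\sum_{i\in I}R_{in}\le\int_{\Omega_I(t)}b_n\qquad\text{for all $n$ and all sets $I$ of signed contracts.}
\end{equation}
By the max-flow min-cut theorem, \eqref{eq:hall} is equivalent to the existence of \emph{reservations}: functions $r_{in}\ge0$, supported on $\Omega_{\{i\}}(t)$, with $\sum_ir_{in}\le b_n$ and $\int r_{in}=R_{in}$. To find them, compute a flow from contracts to cells and spread it within each cell in proportion to $b_n$.

\paragraph{Signing.} New contracts are processed one at a time. For contract $i$, go through $n=0,1,2,\dots$ until all of $C_i$ has been placed. In layer $n$, let $C_{in}$ be the largest part of the unplaced quantity that preserves \eqref{eq:hall}. This is a maximum flow computation. If some quantity is still unplaced afterwards, we say that $i$ \emph{overflows} layer $n$. The procedure ends, because only finitely many layers are in use and $\sum_n\int_{\Omega_i}b_n=\infty$. New reservations are then computed.

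\paragraph{Bidding.} At $\omega=(j,t)$, consider the open accounts of the contracts with $\omega\in\Omega_i$. Let $y(\omega)=z_n$, where $n$ is the highest layer containing such an account, and let $y(\omega)=0$ if there is none. Bid $Qy(\omega)$. Give each of these accounts its reservation. Give the surplus to the first of them, in order of signing, that lies in the highest layer.

\medskip
The reservations served at $\omega$ total at most $W_\omega(y(\omega))$, so they can be honored. Each open account receives at least its reservation. Hence \eqref{eq:hall} persists and every contract is fulfilled on time. Each account closes at most once, so the bids are piecewise constant with finitely many pieces.

\subsection{Cost of the Layered Policy}
When contract $i$ overflows layer $n$, some set $I\ni i$ satisfies \eqref{eq:hall} with equality in that layer. Record one such set for each overflow. Let $U_n$ be the union of the corresponding sets $\Omega_I(\tau_i)$ over all overflows of layer $n$ during the run. Define
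\[
v(\omega)=\max\{z_n:\omega\in U_n\},\qquad w=\max\{v,y,z_0\},\qquad \pi_i=\min_{\Omega_i}w,\qquad\Pi=\sum_iC_i\pi_i,
\]
where again an empty maximum is $0$.

\begin{prop}[Purchases]\label{prop:buy}
The policy costs at most $QB\Pi$, and $\eta\int yW(y)\le B\Pi$.
\end{prop}
\begin{pf}
If $n\ge1$ and $C_{in}>0$, then $i$ overflowed layer $n-1$. So $\Omega_i\subseteq U_{n-1}$ and $z_n\le B\pi_i$. Also $z_0\le\pi_i$. Thus $Z=\sum_{i,n}z_nC_{in}$ satisfies $Z\le B\Pi$.

Let $a_n(\omega)\le b_n(\omega)$ be the rate delivered on reservations of layer $n$, and let $s(\omega)$ be the surplus. Every item bought is delivered to an account, so $Z=\int(\sum_nz_na_n+ys)$. By \eqref{eq:price},
\[
f(Qy)\le\sum_{n\ge0:\,z_n\le y}z_nb_n+Qy\bigl(W(Qy)-W(y)\bigr)\le\sum_nz_na_n+Qys .
\]
The cost is therefore at most $QZ$. By elasticity, $s\ge W(Qy)-W(y)\ge(Q^\beta-1)W(y)=\eta W(y)$. Hence $\eta\int yW(y)\le Z$.
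\end{pf}

The next estimate has no factor $B$. This is what allows wide layers, and it is the source of the logarithmic gain.

\begin{prop}[Saturated Supply]\label{prop:sat}
We have $\kappa\int vW(v)\le\Pi$.
\end{prop}
\begin{pf}
Fix $n$. Let $I_1,I_2,\dots$ be the sets recorded for layer $n$, in order of recording. Let $S_l=\Omega_{I_l}(t)$, where $t$ is the time at which $I_l$ was recorded. Let $J_l$ consist of the contracts in $I_l$ that belong to no earlier $I_{l'}$ and whose account in layer $n$ was open when $I_l$ was recorded. The sets $J_l$ are disjoint.

Take reservations for the balances at the moment when $I_l$ was recorded. Equality in \eqref{eq:hall} means that the members of $I_l$ reserve the whole capacity of $S_l$. A member of an earlier set $I_{l'}$ can hold reservations only inside $S_{l'}$. The capacity of $S_l\setminus\bigcup_{l'<l}S_{l'}$ is therefore reserved entirely by $J_l$. Summing over $l$ gives
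\[
\int_{U_n}b_n\le\sum_l\sum_{i\in J_l}C_{in}.
\]

Let $i\in J_l$, and let $t$ be the time at which $I_l$ was recorded. The points of $\Omega_i$ at times $t$ and later lie in $S_l$, so $v\ge z_n$ there. At the earlier points of $\Omega_i$ the account $(i,n)$ was open, so $y\ge z_n$ there. Hence $\pi_i\ge z_n$. It follows that
\[
\kappa\int vW(v)\le\sum_nz_n\int_{U_n}b_n\le\sum_n\sum_i\pi_iC_{in}=\Pi .
\]
\end{pf}

\begin{thm}[Guarantee of Layered Bidding]\label{thm:layer}
Under Assumption~\ref{ass:elastic}, for any number of signing dates and any $B>1$, the layered policy has competitive ratio at most
\[
2\alpha B\Bigl((1-B^{-\beta})^{-1/2}+B^{1/2}\Bigr)^{2(\alpha-1)} .
\]
With $B=10$ this is less than $\alpha^\alpha$ for all $\alpha\ge100$. With $B=\alpha/\ln^3\alpha$ and $\alpha\to\infty$, it is
\[
\Bigl(\Bigl(1+O\Bigl(\frac{\ln\ln\alpha}{\ln\alpha}\Bigr)\Bigr)\frac\alpha{\ln\alpha}\Bigr)^\alpha .
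\]
\end{thm}
\begin{pf}
Put $\Gamma=1/\kappa+B/\eta\ge1$. Propositions~\ref{prop:buy} and~\ref{prop:sat}, together with \eqref{eq:z0}, give $\int wW(w)\le\Gamma\Pi+\OPT$. Let $\delta=\Gamma^{1-\alpha}\le1$, so that $\delta^\nu\Gamma=\delta$. Apply Proposition~\ref{prop:dual} to $\delta\pi_i$ and $\delta w$, and use \eqref{eq:elastic}:
\[
\delta\Pi\le\OPT+\frac{\delta^\nu}\nu(\Gamma\Pi+\OPT)\le2\,\OPT+\frac{\delta\Pi}\nu .
\]
Hence $\Pi\le2\alpha\Gamma^{\alpha-1}\OPT$, and the cost is at most $2\alpha B((1+\eta)\Gamma)^{\alpha-1}\OPT$. The choice of $\eta$ gives $(1+\eta)\Gamma=(\kappa^{-1/2}+B^{1/2})^2$, which proves the bound.

We have $1/\kappa\le1+(\alpha-1)/\ln B$. The quantity $\bigl(\sqrt{1+(\alpha-1)/\ln10}+\sqrt{10}\bigr)^2/\alpha$ decreases in $\alpha$ and is below $0.96$ at $\alpha=100$. So for $B=10$ and $\alpha\ge100$, the bound is at most $20\cdot0.96^{\alpha-1}\alpha^\alpha<\alpha^\alpha$.

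For $B=\alpha/\ln^3\alpha$ we have $\kappa=(1+O(\alpha^{-1}\ln\alpha))\,\alpha^{-1}\ln B$ and $B\kappa=O(\ln^{-2}\alpha)$. Thus $(\kappa^{-1/2}+B^{1/2})^2=(1+O(1/\ln\alpha))\,\alpha/\ln B$. The remaining factors are polynomial in $\alpha$, and the last claim follows.
\end{pf}

\subsection{A Lower Bound for All Policies}
We use nested random subsets, as in the load balancing lower bound of \cite{ANR}. A DSP does not have to commit to an assignment, so something else must force its hand. We add one shared item type whose supply dwindles. The DSP has to divide this supply among its contracts before it learns which of them will need it.

\begin{thm}[Lower Bound]\label{thm:lower}
As $\alpha\to\infty$, every policy, randomized or not, has competitive ratio at least
\[
\Bigl(\Bigl(1-O\Bigl(\frac1{\ln\alpha}\Bigr)\Bigr)\frac\alpha{\ln\alpha}\Bigr)^\alpha
\]
on the markets satisfying Assumption~\ref{ass:elastic}. This holds even if all curves are multiples of $x^\beta$, only one type has time-varying supply, each contract targets two types, all deadlines are equal, and there are $\lceil\alpha\rceil$ signing dates.
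\end{thm}
\begin{pf}
Suppose that on some part of the market the curves are multiples of $x^\beta$ whose coefficients integrate to $\lambda$. By Jensen's inequality, buying a quantity $s$ there costs at least $\lambda^{1-\alpha}s^\alpha/\alpha$. A constant bid attains this cost.

\emph{The instance.} Let $d=K=\lceil\alpha\rceil$ and $T=\alpha K$. There are $d^K$ private types, each with the curve $x^\beta/T$ at all times. Divide time into periods $P_k=[k,k+1)$ for $0\le k<K$, and $P_K=[K,T)$. There is one shared type, whose curve during $P_k$ is $\lambda_kx^\beta/|P_k|$, where $\lambda_k=d^{K-k-1}$.

Let $L_0$ be the set of private types. For $k<K$, let $L_{k+1}$ be a uniformly random subset of $L_k$ of size $d^{K-k-1}$. At each time $k=0,\dots,K-1$, one contract is signed for each $\ell\in L_k$. It has quantity $d^{k/\alpha}$ and deadline $T$, and it targets $\ell$ and the shared type.

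\emph{Cost with foresight.} Among the contracts signed at time $k$, serve those with $\ell\in L_{k+1}$ from the shared type during $P_k$. This costs $d^k/\alpha$ per contract. Serve each of the others from its private type during $P_K$, at cost $(1-1/\alpha)^{1-\alpha}d^k/\alpha\le e\,d^k/\alpha$. No private type is used twice. Since $|L_k|=d^{K-k}$, every realization has
\[
\OPT\le eKd^K/\alpha .
\]

\emph{Cost of a policy.} Let $\ell^\star$ be the only element of $L_K$. The contracts that target it need $D=\sum_{k<K}d^{k/\alpha}$ in total. Let $s_k$ be the quantity of the shared type bought during $P_k$, and let $s$ be the total quantity of type $\ell^\star$ bought. The policy's cost $J$ satisfies
\[
\alpha J\ge s^\alpha+\sum_{k=0}^K\lambda_k^{1-\alpha}s_k^\alpha .
\]
Its decisions during $P_k$ depend only on $L_0,\dots,L_k$ and on its own randomness. Given these, $\ell^\star$ is uniform on $L_k$. So the contracts targeting $\ell^\star$ receive in expectation at most $d^{k-K}\E s_k$ from the shared type during $P_k$. By the inequalities of H\"older and Jensen,
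\[
D\le\E\Bigl[s+\sum_{k=0}^Kd^{k-K}s_k\Bigr]\le(\alpha\,\E J)^{1/\alpha}(1+\epsilon)^{1/\nu},
\qquad
\epsilon=\sum_{k=0}^K\lambda_kd^{(k-K)\nu}\le\frac1{d(1-d^{-\beta})}.
\]
Hence on some realization the ratio of expected cost to $\OPT$ is at least
\[
\frac{D^\alpha(1+\epsilon)^{1-\alpha}}{eKd^K}=\frac{(1+\epsilon)^{1-\alpha}}{eK}\Bigl(\frac{1-d^{-K/\alpha}}{d^{1/\alpha}-1}\Bigr)^\alpha .
\]
Here $\epsilon=O(1/\ln\alpha)$, $d^{-K/\alpha}\le1/\alpha$, and $d^{1/\alpha}-1=(1+O(\alpha^{-1}\ln\alpha))\,\alpha^{-1}\ln\alpha$. The claim follows.
\end{pf}

\section{Conclusion}
In markets with price elasticity at least $1/(\alpha-1)$, the finite program of \cite{KMM} keeps a precise guarantee when contracts arrive over time. Re-solving it on $K$ dates loses exactly a factor $\rho_K(\alpha)<\alpha^\alpha$ in the worst case. When supply responds weakly to price and there are many signing dates, re-solving is far from the best policy. The optimal ratio is then $((1+o(1))\alpha/\ln\alpha)^\alpha$, and layered bidding achieves a ratio of this form. We have not determined the optimal ratio for fixed $\alpha$.

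\begin{thebibliography}{99}
\bibitem{AAG} S. Albers, A. Antoniadis and G. Greiner. On multi-processor speed scaling with migration. \emph{J. Comput. System Sci.} 81(7), 2015.
\bibitem{AAGKKV} B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan and J. Vitter. Load balancing in the $L_p$ norm. \emph{FOCS}, 1995.
\bibitem{ANR} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{J. Algorithms} 18(2), 1995.
\bibitem{BDK} S. Banerjee, R. N. Deo-Campo Vuong and R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.
\bibitem{BCPK} N. Bansal, H.-L. Chan, K. Pruhs and D. Katz. Improved bounds for speed scaling in devices obeying the cube-root rule. \emph{ICALP}, 2009.
\bibitem{BKP} N. Bansal, T. Kimbrel and K. Pruhs. Speed scaling to manage energy and temperature. \emph{J. ACM} 54(1), 2007.
\bibitem{FN} Y. Feng and R. Niazadeh. Batching and optimal multi-stage bipartite allocations. \emph{ITCS}, 2021.
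\bibitem{GKP} A. Gupta, R. Krishnaswamy and K. Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. \emph{WAOA}, 2012. arXiv:1109.5931.
\bibitem{KMPS} T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem{Kthesis} R. J. Kinnear. \emph{Convex Optimization, Stochastic Approximation, and Optimal Contract Management in Real-time Bidding}. Thesis, University of Waterloo.
\bibitem{KMM} R. J. Kinnear, R. R. Mazumdar and P. Marbach. Optimal real-time bidding policies for contract fulfillment in second price auctions. arXiv:2012.10001, 2020.
\bibitem{KMM24} R. J. Kinnear, R. R. Mazumdar and P. Marbach. Convexity in real-time bidding and related problems. \emph{ACM Trans. Econ. Comput.}, 2024. doi:10.1145/3656552.
\bibitem{TMM} E. Tillberg, P. Marbach and R. Mazumdar. Optimal bidding strategies for online ad auctions with overlapping targeting criteria. arXiv:2004.07190, 2020.
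\bibitem{WGAHH} L. Winschermann, M. E. T. Gerards, A. Antoniadis, G. Hoogsteen and J. Hurink. Relating electric vehicle charging to speed scaling with job-specific speed limits. arXiv:2309.06174, 2023.
\bibitem{YDS} F. Yao, A. Demers and S. Shenker. A scheduling model for reduced CPU energy. \emph{FOCS}, 1995.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{pf}[Proof of Proposition~\ref{prop:exist}]
Write $\delta=\delta(m)$ and $g=g(m)$. The weighted AM--GM inequality gives
\[
\frac m\delta\ge\frac{h(\delta)}\delta=\frac1\alpha\cdot\frac\sigma\delta+\frac1\nu\,\delta^\beta\ge\sigma^{1/\alpha}.
\]
Hence
\begin{equation}\label{eq:gbound}
0<g(m)\le\nu(1-\sigma^{1/\alpha})\le1,
\end{equation}
and the last inequality is strict when $\sigma>\alpha^{-\alpha}$. Moreover,
\begin{equation}\label{eq:step}
F(m)-m=\delta\Bigl(\frac{g^{1-\alpha}}\alpha+\frac g\nu-1\Bigr).
\end{equation}
Here $\delta\ge\alpha^{-\alpha}$, and the bracket decreases strictly in $g\in(0,1]$ and vanishes at $g=1$. So $F(m)\ge m$, strictly when $\sigma>\alpha^{-\alpha}$.

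Put $F(m)=\infty$ for $m\in[1,\infty]$. Since $g(m)\le\nu(1-m)$ for $m<1$, the extended map is jointly continuous in $(\sigma,m)$, with values in $(0,\infty]$. Let $\Phi(\sigma)$ be the result of applying $F$ to $h(\sigma)$ a total of $K-1$ times. Then $\Phi$ is continuous on $[\alpha^{-\alpha},1)$. As $\sigma\to1$,
\[
\Phi(\sigma)\ge F(h(\sigma))=\sigma(1-\sigma^\beta)^{1-\alpha}/\alpha\to\infty .
\]

Now take $\sigma=\alpha^{-\alpha}$. At $m=\sigma$ we have $\delta=\alpha^{1-\alpha}<1$ and $g=1$, so $F(\sigma)=\sigma$. For $m\in[h(\sigma),\sigma]$ we have $m=h(\delta)$, and so $g=\nu-\beta\sigma/\delta-\delta^\beta$. On this interval
\[
\frac{\mathsf d}{\mathsf d\delta}\bigl(\delta g^{1-\alpha}\bigr)=\nu g^{-\alpha}\Bigl(1-\frac\sigma\delta\Bigr)\ge0 .
\]
Thus $F$ is nondecreasing on $[h(\sigma),\sigma]$ and maps that interval into itself. Hence $\Phi(\alpha^{-\alpha})<1$.

By the intermediate value theorem, $\Phi(\sigma)=1$ for some $\sigma\in(\alpha^{-\alpha},1)$. The iterates for this $\sigma$ satisfy \eqref{eq:rec}, and \eqref{eq:gbound} gives the last assertion.
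\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:point}]
Let $A_n=\sum_{k\le n}\delta_kx_k(W(x_k)-W(x_{k-1}))$. We first show that, for every $\beta$-elastic curve,
\begin{equation}\label{eq:A}
A_n\ge m_nx_nW(x_n).
\end{equation}
This is an equality for $n=1$. For $n\ge2$, the induction hypothesis gives
\[
A_n\ge\delta_nx_nW(x_n)-(\delta_nx_n-m_{n-1}x_{n-1})W(x_{n-1}).
\]
If the subtracted term is not positive, \eqref{eq:A} follows from $\delta_n\ge m_n$. Otherwise $x_{n-1}>0$, and we put $u=x_n/x_{n-1}\ge1$. Elasticity gives $W(x_{n-1})\le u^{-\beta}W(x_n)$. The subtracted term is therefore at most
\[
(\delta_nu-m_{n-1})\,u^{-\nu}x_nW(x_n)\le(\delta_n-m_n)\,x_nW(x_n),
\]
by \eqref{eq:F} and $m_{n-1}=F(m_n)$. This proves \eqref{eq:A}.

Next, by \eqref{eq:price} and $\delta_k\ge\sigma$, every continuous nondecreasing curve satisfies
\begin{equation}\label{eq:inc}
\sigma\bigl(f(x_k)-f(x_{k-1})\bigr)\le A_k-A_{k-1}.
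\end{equation}
Let $n$ attain $\max_k\delta_kx_k$, and put $x=x_n$ and $y=\delta_nx_n$. We may assume $y>0$, since otherwise all the $x_k$ vanish. In view of \eqref{eq:inc} for $k>n$, it suffices to prove
\begin{equation}\label{eq:goal}
\sigma f(x)+G(y)\le A_n .
\end{equation}

Both sides of \eqref{eq:goal} are linear in the curve. Write $W(u)=u^\beta\psi(u)$, where $\psi$ is nondecreasing, and let $V(u)=u^\beta\psi(\min\{u,y\})$. The curve $W-V$ is continuous, nondecreasing and zero on $[0,y]$. For this curve $G(y)=0$, so \eqref{eq:goal} follows by summing \eqref{eq:inc}.

The curve $V$ is $\beta$-elastic. It equals $\psi(y)u^\beta$ for $u\ge y$, and is at most $\psi(y)u^\beta$ for $u\le y$. For $V$, the left side of \eqref{eq:goal} is thus
\[
\sigma xV(x)-\sigma\int_y^xV+(1-\sigma)\int_0^yV\ \le\ \psi(y)\Bigl(\frac{\sigma x^\nu}\alpha+\frac{y^\nu}\nu\Bigr)=h(\delta_n)\,xV(x)\le m_nxV(x).
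\]
By \eqref{eq:A}, inequality \eqref{eq:goal} holds for $V$. Adding the two cases proves it for $W$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:tight}]
Let $n$ be the last index with $\delta_n=1$, so that $1\le n<K$. Put $g_k=g(m_k)$ for $k\ge2$, and define
\[
s_0=0,\qquad s_1=1,\qquad s_k=s_{k-1}/g_k\quad(k\ge2),\qquad x_k=s_k^{1/\beta}.
\]
Both sequences increase strictly. For $k\ge2$, the ratio $u=x_k/x_{k-1}$ attains the maximum in \eqref{eq:F} for $m=m_k$. Multiplying that identity by $x_{k-1}^\nu$ gives
\begin{equation}\label{eq:tele}
\delta_kx_k(s_k-s_{k-1})=m_kx_k^\nu-m_{k-1}x_{k-1}^\nu .
\end{equation}
This also holds for $k=1$, with the last term read as zero.

For $k>n$ we have $m_k=h(\delta_k)$, so $1-g_k=\delta_k^\beta-\beta(1-\sigma/\delta_k)$. Hence $\theta_k=(1-g_k)/\delta_k^\beta$ lies in $(0,1)$ for $n<k<K$, and $\theta_K=1$. Put $\theta_k=0$ for $k\le n$. Define $H_1=1$, $\lambda_k=\theta_kH_k$ and $H_{k+1}=H_k-\lambda_k$. Then $H_k=\sum_{l\ge k}\lambda_l>0$ for $k\le K$.

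\emph{The instance.} Take one item type, $T=K$, and a parameter $L\ge\beta$. During $[k-1,k)$ let the supply curve be
\[
W(x,t)=\begin{cases}(x/x_k)^L/L,&k\le n,\\ \lambda_kx^\beta,&k>n.\end{cases}
\]
These curves are $\beta$-elastic. Contract $k$ is signed at time $k-1$, has deadline $K$, and has quantity
\[
C_k=\int_{k-1}^K\bigl(W(x_k,t)-W(x_{k-1},t)\bigr)\dd t=H_k(s_k-s_{k-1})+O(1/L).
\]
There is no error term when $k>n$.

\emph{Cost of the receding horizon.} With one type and one deadline, each plan uses a constant bid. By induction, the undelivered quantity just after the signing at time $k-1$ is $\int_{k-1}^KW(x_k,t)\dd t$. The policy therefore bids $x_k$ during $[k-1,k)$. Its cost is at least
\[
J=\sum_{k>n}\lambda_kx_k^\nu/\alpha ,
\]
which is positive and does not depend on $L$.

\emph{Cost with foresight.} Serve contract $k$ entirely during $[k-1,k)$. For $k\le n$ the required bid is $x_k(LC_k)^{1/L}$, which tends to $x_k=\delta_kx_k$ as $L\to\infty$. The cost is at most this bid times $C_k$. For $k>n$ the bid $\delta_kx_k$ buys exactly $\lambda_k\delta_k^\beta s_k=H_k(1-g_k)s_k=C_k$, at cost $\delta_kx_kC_k-\lambda_k(\delta_kx_k)^\nu/\nu$. Using \eqref{eq:tele} and summation by parts,
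\begin{align*}
\limsup_{L\to\infty}\OPT&\le\sum_{k=1}^KH_k\bigl(m_kx_k^\nu-m_{k-1}x_{k-1}^\nu\bigr)-\sum_{k>n}\frac{\lambda_k\delta_k^\nu x_k^\nu}\nu\\
&=\sum_{k>n}\lambda_k\Bigl(m_k-\frac{\delta_k^\nu}\nu\Bigr)x_k^\nu=\sigma J .
\end{align*}
Taking $L$ large completes the proof.
\end{pf}

\end{document}
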